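\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
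\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bXi}{\mathbf{\Xi}}
\newcommand{\bLam}{\mathbf{\Lambda}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\Ls}{\mathbf{L}^\star}
\newcommand{\Ss}{\mathbf{S}^\star}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Coarse Convex Models for Principal Component Pursuit: A Rank Threshold and the Price of the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Principal component pursuit (PCP) separates a low-rank matrix from sparse corruptions by minimising a nuclear norm plus an $\ell_1$ norm. To avoid large singular value decompositions, multilevel methods use nuclear norms of smaller, coarse matrices. We ask how small these can be. We let the nuclear norm be replaced by any convex regulariser, fixed in advance, that can be written with polynomially many semidefinite blocks of order $k$. This covers hierarchies of coarse models with fewer than $k$ columns, as well as linear and second-order cone programs.

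For $m\times n$ matrices, $n\le m$, of rank $r\ge C\log^4m$, we prove that there is a threshold at $k\approx r$. For a matrix with random singular vectors and an explicit spectrum, no such regulariser with $k\le cr/\log^3m$ corrects even \emph{one} entry, corrupted with a random sign, with probability above $1/2+o(1)$. By known results, coarse models with $Cr\log^3m\le n$ columns correct a constant fraction of its entries.

The obstruction is the condition number $\chi$. We give an explicit second-order cone program that, given bounds on the rank, incoherence and singular values, recovers every $\mu$-incoherent matrix from any corruption of a fraction $1/(128\chi\mu^2r^2)$ of each row and column. The exponent of $\chi$ is optimal for small blocks. For a geometric spectrum and random corruptions, the best correctable fraction is $\chi^{-1+o(1)}$ when $k\ge2$, $k\log m=r^{o(1)}$, $r=\chi^{o(1)}$ and $\chi\le n^{1-\Omega(1)}$.
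\end{abstract}

\section{Introduction}

Robust principal component analysis (RPCA) seeks to split a data matrix $\bD=\Ls+\Ss\in\R^{m\times n}$ into a matrix $\Ls$ of low rank $r$ and a sparse matrix $\Ss$ of gross errors. Principal component pursuit (PCP) \cite{candes,cspw} and its compressive version (CPCP) \cite{wright} do this by convex optimisation, with the nuclear norm standing in for the rank. PCP corrects a constant fraction of randomly placed errors in an incoherent matrix, whatever its nonzero singular values are.

The usual solvers, such as the inexact augmented Lagrangian method \cite{lin} and Frank-Wolfe thresholding \cite{mu}, spend most of their time on full or partial singular value decompositions (SVDs) of $m\times n$ matrices. This cost has been attacked by non-convex methods \cite{netrapalli,yi} and by solving PCP on submatrices \cite{liu,mackey}. Hovhannisyan, Panagakis, Parpas and Zafeiriou \cite{hppz} proposed a multilevel approach, in which the SVD is applied to a coarse matrix with $n_H\ll n$ columns, obtained through a fixed restriction operator $\bR$. Their analysis assumes that $r\le n_H$ and that the rows of $\Ls$ lie in the range of $\bR$.

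The second assumption can be avoided by using several coarse models together. This raises the question of how far coarsening can go. With many restriction operators, many levels and arbitrary auxiliary variables, can a convex program that only involves small matrices do the work of PCP?

The closest negative results concern lifts of the semidefinite cone. This cone has no exact description by blocks of smaller order \cite{fawzisoc,averkov}. Song and Parrilo \cite{song}, extending work of Fawzi \cite{fawzi}, showed that approximating its unit-trace section within a constant factor takes $\exp(c\min\{\sqrt n,n/k\})$ blocks of order $k$. These results do not answer the question, because a regulariser can recover $\Ls$ without being close to the nuclear norm (see Section \ref{sec:block}). Trade-offs between computation and recovery have also been studied for particular hierarchies of relaxations \cite{cj}, and limits on recovery are known for combinations of given norms \cite{oymak}.

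In this paper we treat all convex regularisers that can be written with $N$ semidefinite blocks of order $k$. For $N$ polynomial in $m$, the main contributions are the following.
\begin{itemize}
\item In Section \ref{sec:limits} we bound the number of errors that any such regulariser can correct in a matrix with Gaussian factors (Theorem \ref{th:main}). The bound decays exponentially in the number of well-separated scales that each carry at least $C(k+\log m)\log^2m$ components of $\Ls$. It comes with a lower bound on the estimation error, and uses no complexity assumption.
\item Consequently the coarse dimension must be as large as the rank, up to logarithmic factors, if all spectra are to be handled. When $r\ge C(k+\log m)\log^3m$, a single corrupted entry defeats every such regulariser on an explicit ill-conditioned model. If the regulariser is a norm, so does a single suitably chosen missing entry (Corollary \ref{cor:threshold}).
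\item In Section \ref{sec:socp} we show that this barrier is absent for well-conditioned matrices. A second-order cone program, whose formulation contains no spectral function, solves RPCA exactly when a fraction $1/(128\chi\mu^2r^2)$ of each row and column is corrupted adversarially (Theorem \ref{th:socp}). Here $\mu$ is the incoherence and $\chi$ bounds the condition number.
\item The two bounds have the same exponent of $\chi$ when $k\log m=r^{o(1)}$ (Corollary \ref{cor:cond}).
\end{itemize}
The lower bounds concern convex models that are fixed before the data are seen. They do not apply to algorithms that adapt their restriction operators to the data.

\textit{Notation.} Throughout, $r\le n\le m$ and $d=mn\ge5$. For a matrix $\bX$ we write $\norm{\bX}_*$, $\norm{\bX}_2$ and $\norm{\bX}_F$ for the nuclear, spectral and Frobenius norms, and $\norm{\bX}_1$ and $\norm{\bX}_\infty$ for the entrywise norms. A function $F$ is called Lipschitz if $|F(\bX)-F(\bX')|\le\norm{\bX-\bX'}_1$. The letters $C$ and $c$ denote positive absolute constants. In statements about polynomial $N$ they may depend on the degree.

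\section{Principal Component Pursuit with Coarse Regularisers}

For a convex function $\Psi:\R^{m\times n}\to\R\cup\{+\infty\}$, consider the problem
\begin{equation}\label{eq:pcp}
\min_{\bL,\bS}\ \Psi(\bL)+\norm{\bS}_1\quad\text{s.t.}\quad\bL+\bS=\bD .
\end{equation}
PCP is the case $\Psi=\lambda^{-1}\norm{\cdot}_*$. We say that $\Psi$ \emph{corrects} $\Ss$ if $(\Ls,\Ss)$ is a minimiser of \eqref{eq:pcp}, with finite value, for $\bD=\Ls+\Ss$. Uniqueness is not required, which strengthens the lower bounds. The positive results do give uniqueness.

In CPCP the constraint is relaxed to $\mathcal{P}_{\mathcal{Q}}[\bL+\bS-\bD]=\mathbf{0}$, where $\mathcal{P}_{\mathcal{Q}}$ projects onto a subspace $\mathcal{Q}$. If $(\Ls,\Ss)$ is optimal over this larger feasible set, then it is optimal for \eqref{eq:pcp}. Failure of exact recovery in \eqref{eq:pcp} therefore implies failure for every $\mathcal{Q}$.

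\subsection{Representable Regularisers}

Let $\mathbb{S}^k$ be the space of symmetric $k\times k$ matrices.

\begin{definition}\label{def:rep}
A function $\Psi$ is \emph{$(k,N)$-representable} if there is an affine subspace $\mathcal{L}\subseteq\R^{m\times n}\times\R\times(\mathbb{S}^k)^N$ such that
\[
\Psi(\bX)=\inf\{t:\ (\bX,t,\bZ_1,\dots,\bZ_N)\in\mathcal{L},\ \bZ_1,\dots,\bZ_N\succeq0\}.
\]
\end{definition}

Smaller blocks are allowed, since they can be padded with zeros. So are any number of free variables and linear equations, since they can be projected out. Linear programs have $k=1$ and second-order cone programs have $k=2$. Affine substitution and partial minimisation preserve $(k,N)$, and taking sums adds the numbers of blocks.

If $\bX\in\R^{m\times n_H}$ has rows $\bx_a^\top$, then
\[
\norm{\bX}_*=\min\Big\{\tfrac12\tr\bW+\tfrac12\sum_{a=1}^m t_a:\
\begin{pmatrix}\bW&\bx_a\\ \bx_a^\top&t_a\end{pmatrix}\succeq0\ \text{ for all }a\Big\},
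\]
with the minimum attained at $\bW=(\bX^\top\bX)^{1/2}$. Now let $\bR_1,\dots,\bR_M$ be restriction operators with at most $n_H$ columns each. Both
\[
\sum_{i=1}^M\norm{\bX\bR_i}_*\qquad\text{and}\qquad
\inf\Big\{\sum_{i=1}^M\norm{\bX_i}_*:\ \bX=\sum_{i=1}^M\bX_i\bR_i^\top\Big\}
\]
are then $(n_H+1,mM)$-representable. The second, with $M=1$, is the model behind the coarse oracles of \cite{hppz}.

\subsection{PCP on Column Blocks}\label{sec:block}

A matrix of rank at most $r$ with compact SVD $\bU\bSig\bV^\top$ is \emph{$\mu$-incoherent} if the rows of $\bU$ and $\bV$ have squared norms at most $\mu r/m$ and $\mu r/n$, respectively. We recall the standard guarantee for PCP.

\begin{theorem}[\cite{candes}, Theorem 1.1]\label{th:clmw}
Let $\Ls$ be $\mu$-incoherent of rank $r\le cn/(\mu\log^2m)$, with $\norm{\bU\bV^\top}_\infty^2\le\mu r/(mn)$. Let $\Ss$ agree in sign with a fixed sign matrix on a uniformly random support of given size at most $cmn$. Then, with probability at least $1-Cm^{-10}$, $(\Ls,\Ss)$ is the unique solution of \eqref{eq:pcp} for $\Psi=\sqrt m\norm{\cdot}_*$.
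\end{theorem}

Our test matrices have the form
\begin{equation}\label{eq:model}
\Ls=\sum_{p=1}^r\omega_p\,\bu_p\bv_p^\top ,
\end{equation}
where the weights $\omega_p>0$ are fixed and $\bu_p\in\R^m$, $\bv_p\in\R^n$ are independent standard Gaussian vectors. By rotation invariance, the singular frames $\bU$ and $\bV$ can be taken independent and uniformly distributed. If $r\ge C\log m$, then with probability at least $1-m^{-10}$
\begin{equation}\label{eq:haar}
\Ls\text{ is $4$-incoherent}\qquad\text{and}\qquad\norm{\bU\bV^\top}_\infty^2\le Cr\log m/(mn).
\end{equation}
This is concentration on the sphere \cite{vershynin}. A row of a frame consists of $r$ coordinates of a random unit vector, so its squared norm exceeds four times its mean with probability at most $e^{-cr}$. Given $\bV$, an entry of $\bU\bV^\top$ is a linear form in a random unit vector of $\R^m$.

Solving PCP separately on groups of columns, as in \cite{mackey}, gives the following benchmark.

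\begin{lemma}\label{l:block}
Let $\Ls$ be given by \eqref{eq:model} with any weights, and suppose that $r\ge C\log m$ and $Cr\log^3m\le n_H\le n$. Split the columns into groups $B$ of sizes between $n_H/3$ and $n_H$, and put $\Psi(\bX)=\sqrt m\sum_B\norm{\bX_B}_*$. Then $\Psi$ is $(n_H+1,mn)$-representable. If $\Ss$ has a uniformly random support of size $s\le cmn$ and independent random signs, then $(\Ls,\Ss)$ is the unique solution of \eqref{eq:pcp} with probability at least $1-Cm^{-9}$.
\end{lemma}

\begin{proof}
The problem separates over the groups. Each $\Ls_B$ is again of the form \eqref{eq:model}, so by \eqref{eq:haar} it satisfies the hypotheses of Theorem \ref{th:clmw} with $\mu=C\log m$. By Hoeffding's inequality, the corrupted fraction of a group is below the constant in that theorem except with probability $e^{-cm}$. Given its size, the support within a group is uniform. A union bound over the groups finishes the proof.
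\end{proof}

\section{Limits of Multilevel Models}\label{sec:limits}

Fix $k$ and $N$, and put
\begin{equation}\label{eq:kappa}
\ell=\log(mnkN),\qquad\kappa=C_0\,\ell^2(k+\ell),\qquad\eta=8/\sqrt\kappa\le1,
\end{equation}
where $C_0$ is a sufficiently large absolute constant. We think of $\kappa$ as the effective block size.

To correct errors, the optimal value of \eqref{eq:pcp}, as a function of $\bD$, must have a kink at $\Ls$. We show that adding $g\gg\kappa$ random rank-one terms of similar weight flattens such a kink by a factor $\sqrt{\kappa/g}$. The flattening holds on a neighbourhood large enough to contain another group of smaller weight, so the factors multiply.

\subsection{The Data Model}

\begin{assumption}\label{ass:graded}
$\Ls$ is given by \eqref{eq:model}. There are integers $g\ge4\kappa$ and $J\ge1$, and scales $\beta_1,\dots,\beta_J>0$ with $\beta_j\ge\sqrt{\kappa g}\,\beta_{j+1}$, such that every interval $[\beta_j,2\beta_j]$ contains at least $g$ of the weights $\omega_p$.
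\end{assumption}

The remaining weights are arbitrary. Under Assumption \ref{ass:graded} we define
\begin{equation}\label{eq:Delta}
\Delta=mn\,(\kappa/g)^{J/2}+(mn)^{-6}.
\end{equation}

\begin{assumption}\label{ass:S}
$\Ss$ has a fixed support $\Omega$ of size $s\ge1$. On $\Omega$, the entries of $\bE=\sgn(\Ss)$ are independent uniform signs, independent of $\Ls$. The magnitudes are arbitrary.
\end{assumption}

By conditioning, our bounds also hold for a random support that is independent of $\Ls$ and of the signs.

Let $\bXi=\bu\bv^\top$, where $\bu$ and $\bv$ are independent standard Gaussian vectors. Then $\bXi$ has the same law as $-\bXi$, and $\EE[\ip{\bG}{\bXi}\bXi]=\bG$ for every matrix $\bG$. If $\bC$ has singular values $\sigma_i$ and $\norm{\bC}_F^2\le1/2$, then
\begin{equation}\label{eq:mgf}
\EE e^{\ip{\bC}{\bXi}}=\prod_i(1-\sigma_i^2)^{-1/2}\le e^{\norm{\bC}_F^2}.
\end{equation}

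Call a random matrix $\bH$ \emph{admissible} if it has the same law as $-\bH$ and
\[
\EE e^{\ip{\bC}{\bH}}\le e^{\norm{\bC}_F^2}\qquad\text{whenever }\norm{\bC}_F^2\le\kappa .
\]
The entries of an admissible matrix have variance at most $2$. We use two examples. The sign matrix $\bE$ is admissible. If $\bA$ is a sum of $g\ge2\kappa$ terms of \eqref{eq:model} with weights in $[\beta,2\beta]$, then $\bA/(2\beta\sqrt g)$ is admissible by \eqref{eq:mgf}.

\subsection{Comparison Inequalities}

Throughout this subsection, $F:\R^{m\times n}\to\R$ is Lipschitz and $(k,N')$-representable, where $N'=N+2d$. In particular $F$ is convex, and $kN'\le e^{2\ell}$.

The first lemma shows that, as measured by $F$, one random rank-one matrix dominates a fixed multiple of any admissible matrix. The proof averages lifted points against a signed density, an idea familiar from \cite{lrs}. The estimate \eqref{eq:level2} is a Gaussian form of the degree-two inequality used in \cite{kr,fawzi,song}.

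\begin{lemma}\label{l:one}
For every fixed $\bX_0$, every $\omega>0$ and every admissible $\bH$,
\[
\EE F(\bX_0+\eta\omega\bH)\le\EE F(\bX_0+\omega\bXi)+\omega d^{-7}.
\]
\end{lemma}

\begin{proof}
The function $\bX\mapsto F(\bX_0+\omega\bX)/\omega$ satisfies the same hypotheses as $F$, so we may take $\bX_0=\mathbf0$ and $\omega=1$. Put $\epsilon=e^{-20\ell}\le d^{-20}$ and fix $\delta>0$.

\emph{Choice of lifts.} Triangulate $\R^{m\times n}$ into simplices of $\ell_1$ diameter at most $\delta/2$. Above each vertex choose a feasible point of Definition \ref{def:rep} with $t\le F+\delta/2$, and interpolate linearly. This gives a continuous map
\[
\bX\mapsto(\bX,t(\bX),\bZ_1(\bX),\dots,\bZ_{N'}(\bX))\in\mathcal{L}
\]
with $\bZ_i(\bX)\succeq0$ and $t(\bX)\le F(\bX)+\delta$.

\emph{Normalisation.} Choose $T$ so large that the event $\mathcal{E}=\{\norm{\bXi}_F\le T\}$ satisfies $\PP(\mathcal{E})\ge1-\epsilon$ and $\EE[F(\bXi)\mid\mathcal{E}]\le\EE F(\bXi)+\delta$. Let $\bar\bZ_i=\EE[1_{\mathcal{E}}\bZ_i(\bXi)]$ and
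\[
\tilde\bZ_i(\bX)=(\bar\bZ_i^\dagger)^{1/2}\,\bZ_i(\bX)\,(\bar\bZ_i^\dagger)^{1/2},
\]
where $\dagger$ denotes the pseudoinverse. Then $\EE[1_{\mathcal{E}}\tilde\bZ_i(\bXi)]\preceq\bI$. Almost surely on $\mathcal{E}$ the range of $\bZ_i(\bXi)$ lies in that of $\bar\bZ_i$, so that $\bZ_i(\bXi)=\bar\bZ_i^{1/2}\tilde\bZ_i(\bXi)\bar\bZ_i^{1/2}$.

Let $B=e^{22\ell}\ge kN'/\epsilon$. Let $\mathcal{G}$ be the part of $\mathcal{E}$ on which both $\sum_i\tr\tilde\bZ_i(\bXi)$ and $\sum_i\tr\tilde\bZ_i(-\bXi)$ are at most $B$. The events $\mathcal{E}$ and $\mathcal{G}$ are invariant under $\bXi\mapsto-\bXi$, and $\PP(\mathcal{G}^c)\le3\epsilon$ by Markov's inequality. Define linear maps into $\mathbb{S}^k$ by
\[
\Phi_i(\bG)=\EE\big[1_{\mathcal{G}}\ip{\bG}{\bXi}\tilde\bZ_i(\bXi)\big].
\]

\emph{Size of $\Phi_i(\bH)$.} For a unit vector $\bw\in\R^k$ put $\phi=1_{\mathcal{G}}\bw^\top\tilde\bZ_i(\bXi)\bw$. Then $0\le\phi\le B$, $\EE\phi\le1$ and $\bw^\top\Phi_i(\bG)\bw=\ip{\bG}{\EE[\phi\bXi]}$. If $\norm{\bC}_F=1$ and $y=\ip{\bC}{\bXi}$, then by \eqref{eq:mgf}
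\[
\EE[\phi y]\le2\log B+B\,\EE(y-2\log B)_+\le2\log B+2\,\EE e^{y/2}\le2\log B+3 .
\]
Hence
\begin{equation}\label{eq:level2}
\norm{\EE[\phi\bXi]}_F\le47\ell .
\end{equation}

Let $\kappa_1=3k+23\ell\le\kappa$. Admissibility gives $\PP(|\ip{\bC}{\bH}|>2\sqrt{\kappa_1})\le2e^{-\kappa_1}$ whenever $\norm{\bC}_F=1$. The unit sphere of $\R^k$ has a $1/4$-net with at most $9^k$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. So, except with probability $2N'9^ke^{-\kappa_1}\le\epsilon$,
\begin{equation}\label{eq:event}
\max_i\norm{\Phi_i(\bH)}_2\le188\,\ell\sqrt{\kappa_1}\le1/\eta .
\end{equation}
The last inequality holds once $C_0$ is large.

\emph{A signed average.} Fix $\bH$ satisfying \eqref{eq:event}, and let $\bG=\pm\eta\bH$. The bounded function
\[
\pi(\bXi)=\frac{1_{\mathcal{E}}}{\PP(\mathcal{E})}+1_{\mathcal{G}}\ip{\bG}{\bXi}
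\]
has mean one, by the symmetry of $\mathcal{G}$. Although $\pi$ may be negative, the average of the lifted points against $\pi$ lies in the affine space $\mathcal{L}$. Its $i$-th block is
\[
\bar\bZ_i^{1/2}\big(\bI/\PP(\mathcal{E})+\Phi_i(\bG)\big)\bar\bZ_i^{1/2}\succeq0,
\]
so the average is feasible. Its first coordinate is $\bG-\EE[1_{\mathcal{G}^c}\ip{\bG}{\bXi}\bXi]$. Since $\EE\ip{\bG}{\bXi}^4\le9\norm{\bG}_F^4$ and $\EE\norm{\bXi}_1^4\le9d^4$, H\"older's inequality shows that this is within $6d\sqrt\epsilon\norm{\bG}_F$ of $\bG$ in $\ell_1$. Therefore
\[
F(\bG)\le\EE[t(\bXi)\mid\mathcal{E}]+\EE[1_{\mathcal{G}}\ip{\bG}{\bXi}t(\bXi)]+6d\sqrt\epsilon\norm{\bG}_F .
\]
The middle term cancels when the two signs are averaged, which gives
\[
\tfrac12F(\eta\bH)+\tfrac12F(-\eta\bH)\le\EE F(\bXi)+2\delta+6d\sqrt\epsilon\norm{\bH}_F .
\]

If \eqref{eq:event} fails, the left side is still at most $F(\mathbf0)+\norm{\bH}_1\le\EE F(\bXi)+\norm{\bH}_1$. Take the expectation over $\bH$, using $\EE\norm{\bH}_F^2\le2d$ and $\EE\norm{\bH}_1^2\le2d^2$. We obtain
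\[
\EE F(\eta\bH)\le\EE F(\bXi)+2\delta+10d^{3/2}\sqrt\epsilon\le\EE F(\bXi)+2\delta+d^{-7},
\]
and $\delta$ was arbitrary.
\end{proof}

Next we apply Lemma \ref{l:one} to each member of a group in turn, with the same $\bH$, and average. The perturbation keeps its size while its cost is divided among the members.

\begin{lemma}\label{l:group}
Let $\bA=\sum_{p=1}^g\omega_p\bXi_p$, where $g\ge2$, $\omega_p\in[\beta,2\beta]$ and the $\bXi_p$ are independent copies of $\bXi$. Let $\bX_0$ be an integrable random matrix and let $\bH$ be admissible, with $\bX_0$, $\bA$, $\bH$ independent. Then
\[
\EE F(\bX_0+\bA+\eta\beta\bH)-\EE F(\bX_0+\bA)\le\frac2g\big(\EE F(\bX_0+2\bA)-\EE F(\bX_0)\big)+4\beta d^{-7}.
\]
\end{lemma}

\begin{proof}
Put $\vartheta=g/(g-1)\le2$ and $f(x)=\EE F(\bX_0+x\bA)$. Apply Lemma \ref{l:one} to the term $\vartheta\omega_p\bXi_p$ of $\bX_0+\vartheta\bA$, conditionally on the other terms. The expectation on the left of that lemma is an even convex function of the coefficient of $\bH$, so this coefficient may be lowered from $\eta\vartheta\omega_p$ to $\eta\beta$. Thus
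\[
\EE F\big(\bX_0+\vartheta(\bA-\omega_p\bXi_p)+\eta\beta\bH\big)\le f(\vartheta)+4\beta d^{-7}.
\]
The average of $\vartheta(\bA-\omega_p\bXi_p)$ over $p$ equals $\bA$. By convexity of $F$,
\[
\EE F(\bX_0+\bA+\eta\beta\bH)\le f(\vartheta)+4\beta d^{-7}.
\]
Finally $f$ is even and convex, so
\[
f(\vartheta)-f(1)\le(\vartheta-1)\big(f(2)-f(1)\big)\le\frac2g\big(f(2)-f(0)\big). \qedhere
\]
\end{proof}

The perturbation $\bH$ in Lemma \ref{l:group} can itself be a group of rank-one terms at a lower scale. This lets us iterate.

\begin{lemma}\label{l:cascade}
Under Assumption \ref{ass:graded}, for every admissible $\bH$ independent of $\Ls$ and every $0<t\le\eta\beta_J$,
\[
\EE F(\Ls+t\bH)-\EE F(\Ls)\le t\Delta .
\]
\end{lemma}

\begin{proof}
The intervals $[\beta_j,2\beta_j]$ are disjoint. Let $\bA_j$ be the sum of $g$ terms of \eqref{eq:model} with weights in the $j$-th interval, and let $\bL_0$ be the sum of all remaining terms. Put $\bL_j=\bL_{j-1}+\bA_j$, so that $\bL_J=\Ls$. Define
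\[
\Delta_0=d,\qquad\Delta_j=\sqrt{\kappa/g}\,\Delta_{j-1}+\tfrac12\sqrt\kappa\,d^{-7}.
\]
We prove two statements by induction on $j\ge1$:
\begin{align}
\EE F(\bL_{j-1}+2\bA_j)-\EE F(\bL_{j-1})&\le4\sqrt g\,\beta_j\Delta_{j-1},\label{eq:ind1}\\
\EE F(\bL_j+t\bH)-\EE F(\bL_j)&\le t\Delta_j .\label{eq:ind2}
\end{align}
Here \eqref{eq:ind2} is claimed for all $0<t\le\eta\beta_j$ and all admissible $\bH$ independent of $\bL_j$.

For $j=1$, \eqref{eq:ind1} holds because $F$ is Lipschitz and $\EE\norm{2\bA_1}_1\le4\sqrt g\,\beta_1d$.

Suppose \eqref{eq:ind1} holds for $j$. For $t=\eta\beta_j$, Lemma \ref{l:group} bounds the left side of \eqref{eq:ind2} by
\[
8\beta_j\Delta_{j-1}/\sqrt g+4\beta_jd^{-7}=\eta\beta_j\Delta_j .
\]
Convexity in $t$ extends this to all smaller $t$, which proves \eqref{eq:ind2} for $j$.

Suppose \eqref{eq:ind2} holds for some $j<J$. Write $2\bA_{j+1}=t\bH$ with
\[
\bH=\frac{\bA_{j+1}}{2\beta_{j+1}\sqrt g},\qquad t=4\sqrt g\,\beta_{j+1}\le\frac{4\beta_j}{\sqrt\kappa}\le\eta\beta_j .
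\]
This $\bH$ is admissible and independent of $\bL_j$, so \eqref{eq:ind1} follows for $j+1$.

Since $\sqrt{\kappa/g}\le1/2$ and $\kappa\le g\le d$, we have $\Delta_J\le d(\kappa/g)^{J/2}+\sqrt\kappa\,d^{-7}\le\Delta$.
\end{proof}

\subsection{Corrupted Entries}

\begin{theorem}[Limit of coarse regularisers]\label{th:main}
Let $\Psi$ be $(k,N)$-representable, and let Assumptions \ref{ass:graded} and \ref{ass:S} hold.
\begin{enumerate}
\item The probability that $\Psi$ corrects $\Ss$ is at most
\[
\min\{1/2,\ e^{-s/8}\}+2\Delta/s .
\]
\item If all nonzero entries of $\Ss$ have magnitude at least $t=\beta_J/\sqrt\kappa$, then any measurable choice of a minimiser $(\widehat\bL,\widehat\bS)$ of \eqref{eq:pcp} satisfies
\[
\EE\norm{\widehat\bL-\Ls}_1\ge\tfrac12\,t\,(s-\Delta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F(\bD)=\inf_{\bX}\{\Psi(\bX)+\norm{\bD-\bX}_1\}$ be the optimal value of \eqref{eq:pcp}. If $F$ is nowhere finite there is nothing to prove. Otherwise it is finite everywhere and Lipschitz. Writing $\bD-\bX$ as a difference of two nonnegative matrices shows that $F$ is $(k,N+2d)$-representable. Put $t=\beta_J/\sqrt\kappa$ and
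\[
\zeta=\big(F(\Ls+t\bE)-F(\Ls)\big)/t .
\]
Lemma \ref{l:cascade} gives $\EE\zeta\le\Delta$.

Let $(\widehat\bL,\widehat\bS)$ be a minimiser for $\bD=\Ls+\Ss$, and let $t'>0$ be at most the smallest nonzero magnitude in $\Ss$. Then $\norm{\Ss-t'\bE}_1=\norm{\Ss}_1-t's$, and hence
\begin{equation}\label{eq:kink}
\begin{split}
F(\Ls+t'\bE)&\ge F(\bD)-\norm{\Ss}_1+t's\\
&=\Psi(\widehat\bL)+\norm{\Ls+\Ss-\widehat\bL}_1-\norm{\Ss}_1+t's\\
&\ge\Psi(\widehat\bL)-\norm{\widehat\bL-\Ls}_1+t's\\
&\ge F(\Ls)-2\norm{\widehat\bL-\Ls}_1+t's .
\end{split}
\end{equation}
Taking $t'=t$ and then expectations proves the second part.

For the first part, suppose that $\Psi$ corrects $\Ss$. Apply \eqref{eq:kink} with $\widehat\bL=\Ls$ and a small $t'\le t$. Difference quotients of a convex function are non-decreasing, so $\zeta\ge s$.

Let $\bY$ be the element of $\partial F(\Ls)$ of least Frobenius norm. It is independent of $\bE$, and $\norm{\bY}_\infty\le1$. The variable $\zeta-\ip{\bY}{\bE}$ is nonnegative and has mean at most $\Delta$, so it reaches $s/2$ with probability at most $2\Delta/s$. By symmetry and Hoeffding's inequality, $\ip{\bY}{\bE}>s/2$ has probability at most $\min\{1/2,e^{-s/8}\}$. If $\zeta\ge s$, one of these two events occurs.
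\end{proof}

Thus at most $O(\Delta)$ errors can be corrected reliably. This remains true if $\Psi$ is designed with knowledge of the weights $\omega_p$ and of the support $\Omega$. The second part shows that the failure is not merely one of exactness. When $s\ge2\Delta$, the error per corrupted entry is at least $\beta_J/(4\sqrt\kappa)$, while a rank-one component at the lowest scale has entries of order $\beta_J$.

\subsection{Missing Entries}

When $\Psi$ is a norm, the same estimate rules out matrix completion from all entries but one. Let $\bE_{ab}$ be the matrix unit. We say that $\Psi$ \emph{completes} the entry $(a,b)$ if $x=0$ minimises $\Psi(\Ls+x\bE_{ab})$.

\begin{theorem}\label{th:missing}
Let $\Psi$ be a $(k,N)$-representable norm, and let Assumption \ref{ass:graded} hold. With probability at least $1-5(d^2\Delta)^{1/4}$ there is an entry that $\Psi$ does not complete. At such an entry there is a sign for which no corruption of that entry alone, with that sign, is corrected by $\Psi/\lambda$ for any $\lambda>0$.
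\end{theorem}

\begin{proof}
Scale $\Psi$ so that $\max_{a,b}\Psi(\bE_{ab})=1$. Then $\Psi$ is Lipschitz. With $t=\beta_J/\sqrt\kappa$, put
\[
\zeta_{ab}=\big(\Psi(\Ls+t\bE_{ab})+\Psi(\Ls-t\bE_{ab})-2\Psi(\Ls)\big)/t\ge0 .
\]
Lemma \ref{l:cascade} gives $\EE\zeta_{ab}\le2\Delta$.

Let $\bY\in\partial\Psi(\Ls)$. If $(a,b)$ is completed, then both increments in $\zeta_{ab}$ are nonnegative and one is at least $t|Y_{ab}|$, so $|Y_{ab}|\le\zeta_{ab}$. If every entry is completed, it follows that
\begin{equation}\label{eq:all}
\Psi(\Ls)=\ip{\bY}{\Ls}\le\norm{\Ls}_F\sum_{a,b}\zeta_{ab}.
\end{equation}

Let $\omega_1$ be the largest weight and $\epsilon=(2d^2\Delta)^{1/4}$. We have $\EE\norm{\Ls}_F\le\omega_1d$. By Markov's inequality, except with probability $2\epsilon$ the right side of \eqref{eq:all} is at most $(\omega_1d/\epsilon)(2d\Delta/\epsilon)=\epsilon^2\omega_1$.

By the scaling of $\Psi$, there is a fixed $\bY_0$ with an entry equal to $1$ such that $\Psi\ge|\ip{\bY_0}{\cdot}|$. Given the vectors $\bv_p$, the variable $\ip{\bY_0}{\Ls}$ is centred Gaussian with standard deviation at least $\omega_1\norm{\bY_0\bv_1}_2$. One coordinate of $\bY_0\bv_1$ is Gaussian with variance at least one. Hence $\Psi(\Ls)>\epsilon^2\omega_1$ except with probability $2\epsilon$. So \eqref{eq:all} holds with probability at most $4\epsilon\le5(d^2\Delta)^{1/4}$.

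If $(a,b)$ is not completed, then $\Psi(\Ls+x\bE_{ab})<\Psi(\Ls)$ for all small $x$ of one sign. When $\Ss$ is a multiple of $\bE_{ab}$ with that sign, moving $x\bE_{ab}$ from $\Ss$ to $\Ls$ lowers both terms of the objective.
\end{proof}

For norms, therefore, choosing $\lambda$ after seeing the data does not remove the obstruction.

\section{A Second-Order Cone Model}\label{sec:socp}

Theorem \ref{th:main} draws its strength from a wide spectrum. We now show that this is unavoidable, since blocks of order two already solve RPCA for well-conditioned matrices.

For $\bX\in\R^{m\times n}$ with rows $\bx_a^\top$ and for $\tau>0$, define
\begin{equation}\label{eq:socp}
\begin{array}{rl}
\Psi_\tau(\bX)=\min&\displaystyle\frac1m\sum_{a=1}^my_a+\frac1n\sum_{b=1}^nz_b\\[3mm]
\text{s.t.}&y_a\ge\frac12\norm{\bx_a}_2^2,\qquad z_b\ge\frac12\norm{\bw_b}_2^2,\\[1.5mm]
&y_a+z_b\ge\frac12\norm{\bx_a-\bw_b}_2^2+\tau X_{ab},\\[1.5mm]
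&y_a+z_b\ge\frac12\norm{\bx_a+\bw_b}_2^2-\tau X_{ab},\qquad\text{for all }a,b.
\end{array}
\end{equation}
The variables are the numbers $y_a$, $z_b$ and the columns $\bw_b$ of a matrix $\bW\in\R^{n\times n}$. There are at most $4mn$ convex quadratic constraints. Each needs $n$ blocks of order two, one for each square, and one linear inequality. So $\Psi_\tau$ is $(2,8mn^2)$-representable.

The model combines three known ideas. The least value of $\norm{\bW}_F^2$ subject to $\bX=\bX\bW$ is the rank of $\bX$, and this self-representation is used in subspace clustering \cite{lu}. A Frobenius term can make a relaxed rank penalty convex \cite{larsson}. Diagonal dominance replaces semidefinite constraints by cheaper ones \cite{ahmadi}.

For $\bL$ with compact SVD $\bU\bSig\bV^\top$, let $T^\perp=\{\bY:\bU^\top\bY=\mathbf0,\ \bY\bV=\mathbf0\}$. The projection onto its orthogonal complement is
\[
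\mathcal{P}_T[\bA]=\bU\bU^\top\bA+\bA\bV\bV^\top-\bU\bU^\top\bA\bV\bV^\top .
\]
We also use the norm
\[
\norm{\bLam}_\diamond=\max\Big\{m\max_a\sum_b|\Lambda_{ab}|,\ \ n\max_b\sum_a|\Lambda_{ab}|\Big\}.
\]

\begin{lemma}\label{l:subgrad}
Let $\bY^\perp\in T^\perp$, and suppose that $\bLam=\frac\tau n\bU\bSig^{-1}\bV^\top+\frac1\tau\bY^\perp$ satisfies $\norm{\bLam}_\diamond<1$. Then
\[
\Psi_\tau(\bX)>\Psi_\tau(\bL)+\ip{\bL/m+\bY^\perp}{\bX-\bL}\qquad\text{for all }\bX\ne\bL .
\]
\end{lemma}

\begin{proof}
Put $y_a'=y_a-\frac12\norm{\bx_a}_2^2$ and $z_b'=z_b-\frac12\norm{\bw_b}_2^2$. The constraints of \eqref{eq:socp} say that
\[
y_a'\ge0,\qquad z_b'\ge0,\qquad y_a'+z_b'\ge|(\tau\bX-\bX\bW)_{ab}| .
\]
We have $\frac1m\sum_ay_a'+\frac1n\sum_bz_b'\ge\sum_{a,b}|\Lambda_{ab}|(y_a'+z_b')$. So the objective at any feasible point is at least
\[
h(\bX,\bW)=\frac{\norm{\bX}_F^2}{2m}+\frac{\norm{\bW}_F^2}{2n}+\ip{\bLam}{\tau\bX-\bX\bW}.
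\]
The quadratic $h$ is strongly convex, because
\[
|\ip{\bLam}{\bX\bW}|\le\sum_{a,b}|\Lambda_{ab}|\,\frac{\norm{\bx_a}_2^2+\norm{\bw_b}_2^2}{2}
\le\norm{\bLam}_\diamond\Big(\frac{\norm{\bX}_F^2}{2m}+\frac{\norm{\bW}_F^2}{2n}\Big).
\]

Let $\bW_0=\tau\bV\bV^\top$. Then $\tau\bL=\bL\bW_0$, so $y'=z'=0$ is feasible and $\Psi_\tau(\bL)\le h(\bL,\bW_0)$. At $(\bL,\bW_0)$,
\[
\nabla_{\bW}h=\bW_0/n-\bL^\top\bLam=\mathbf0,\qquad
\nabla_{\bX}h=\bL/m+\tau\bLam(\bI-\bV\bV^\top)=\bL/m+\bY^\perp .
\]
The claim follows from the gradient inequality for $h$ at this point.
\end{proof}

\begin{theorem}[Exact recovery with blocks of order two]\label{th:socp}
Let $\Ls$ have rank at most $r$ and be $\mu$-incoherent, where $\mu\ge1$, with all nonzero singular values in $[\sigma,\chi\sigma]$. Let $\Ss$ be any matrix with at most $\alpha n$ nonzero entries in each row and at most $\alpha m$ in each column, where
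\[
\alpha\le\frac1{128\,\chi\,\mu^2r^2}.
\]
Set
\[
\tau=\frac\sigma2\sqrt{\frac n{\mu rm}},\qquad\lambda=\frac{2\chi\sigma\mu r}{m\sqrt{mn}} .
\]
Then $(\Ls,\Ss)$ is the unique solution of \eqref{eq:pcp} with $\Psi=\Psi_\tau/\lambda$.
\end{theorem}

\begin{proof}
We construct a dual certificate by a fixed point argument, as in \cite{cspw,hsu}. Write $\nu=\mu r$, let $\Omega$ be the support of $\Ss$, and let $\mathcal{P}_\Omega$ be the projection onto matrices supported on $\Omega$.

Incoherence gives $\norm{\Ls/m}_\infty\le\lambda/2$. If $\bA$ is supported on $\Omega$, then $\norm{\bA}_2\le\alpha\sqrt{mn}\norm{\bA}_\infty$ by the Schur test. The entries of $\bU\bU^\top$ and $\bV\bV^\top$ are bounded by $\nu/m$ and $\nu/n$, and their rows have Euclidean norms at most $\sqrt{\nu/m}$ and $\sqrt{\nu/n}$. So each of the three terms of $\mathcal{P}_T[\bA]$ has entries bounded by $\alpha\nu\norm{\bA}_\infty$, and
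\[
\norm{\mathcal{P}_T[\bA]}_\infty\le3\alpha\nu\norm{\bA}_\infty\le\tfrac14\norm{\bA}_\infty .
\]
By contraction there is an $\bA$ supported on $\Omega$ such that
\[
\bA-\mathcal{P}_\Omega\mathcal{P}_T[\bA]=\lambda\sgn(\Ss)-\mathcal{P}_\Omega[\Ls/m],\qquad\norm{\bA}_\infty\le2\lambda .
\]
Put $\bY^\perp=\bA-\mathcal{P}_T[\bA]$ and $\bY=\Ls/m+\bY^\perp$. Then $\bY=\lambda\sgn(\Ss)$ on $\Omega$, and $|Y_{ab}|\le\lambda/2+\lambda/2$ elsewhere. Hence $\bY\in\lambda\,\partial\norm{\Ss}_1$.

It remains to check the hypothesis of Lemma \ref{l:subgrad}. We have $\norm{\bA}_\diamond\le2\alpha mn\lambda$. The rows and columns of $\bU\bU^\top$ and $\bV\bV^\top$ have $\ell_1$ norm at most $\sqrt\nu$, so multiplication by either matrix increases $\norm{\cdot}_\diamond$ by a factor of at most $\sqrt\nu$. The rows of $\bU\bU^\top\bA\bV\bV^\top$ have Euclidean norm at most $\sqrt{\nu/m}\norm{\bA}_2$, and its columns at most $\sqrt{\nu/n}\norm{\bA}_2$. Its $\diamond$-norm is therefore at most $\sqrt{\nu mn}\norm{\bA}_2\le2\sqrt\nu\,\alpha mn\lambda$. Adding the four terms of $\bY^\perp$ gives
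\[
\norm{\bY^\perp/\tau}_\diamond\le8\sqrt\nu\,\alpha mn\lambda/\tau=32\,\alpha\chi\nu^2\le\tfrac14 .
\]
The same estimate through Euclidean norms of rows and columns gives
\[
\norm{\tfrac\tau n\bU\bSig^{-1}\bV^\top}_\diamond\le\frac\tau n\cdot\frac{\sqrt{\nu mn}}\sigma=\frac12 .
\]
So Lemma \ref{l:subgrad} applies. For $\bX\ne\Ls$ we now have
\[
\Psi_\tau(\bX)>\Psi_\tau(\Ls)+\ip{\bY}{\bX-\Ls},\qquad
\lambda\norm{\bD-\bX}_1\ge\lambda\norm{\Ss}_1-\ip{\bY}{\bX-\Ls}.
\]
Adding these two inequalities proves the theorem.
\end{proof}

The model \eqref{eq:socp} shows what small blocks can express. It is large, and we do not claim that it can be solved faster than PCP.

\section{Consequences}

\subsection{The Coarse Dimension}

\begin{corollary}\label{cor:threshold}
Let $J=\lceil7\log_2(mn)\rceil$ and $g=\lfloor r/J\rfloor$, and let $\Ls$ be given by \eqref{eq:model} with $\omega_p=g^{-\lceil p/g\rceil}$. Suppose that
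\[
r\ge C(k+\ell)\,\ell^3,\qquad\text{where }\ell=\log(mnkN).
\]
Then every $(k,N)$-representable $\Psi$ corrects a single error, at any fixed position and with a random sign, with probability at most $1/2+4(mn)^{-6}$. If $\Psi$ is a norm, then with probability at least $1-6/(mn)$ there is an entry that it does not complete.
\end{corollary}

\begin{proof}
For large $C$ we have $r\ge5\kappa J$, so $g\ge4\kappa$. Since $g\ge\sqrt{\kappa g}$, Assumption \ref{ass:graded} holds with $\beta_j=g^{-j}$. Moreover $\Delta\le d\,2^{-J}+d^{-6}\le2d^{-6}$. Apply Theorem \ref{th:main} with $s=1$, and Theorem \ref{th:missing}.
\end{proof}

Let $N$ be polynomial in $m$ and $r\ge C\log^4m$. For this $\Ls$, no combination of coarse models with $n_H\le cr/\log^3m$ columns reliably corrects one entry. By Lemma \ref{l:block}, coarse models with $Cr\log^3m\le n_H\le n$ columns correct a constant fraction of the entries of the same matrix. In this sense the requirement $r\le n_H$ of \cite{hppz} applies, up to logarithmic factors, to every model of the form \eqref{eq:pcp} of polynomial size.

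\subsection{The Condition Number}

For an integer $g\le r$, consider the geometric weights
\begin{equation}\label{eq:geo}
\omega_p=2^{(p-1)/g},\qquad\chi=2^{r/g}.
\end{equation}
Suppose that $r\le cn$. Except with probability $Ce^{-cn}$, the singular values of the two Gaussian factors are within a factor two of $\sqrt m$ and $\sqrt n$, respectively \cite{vershynin}. The nonzero singular values of $\Ls$ then lie in
\begin{equation}\label{eq:sv}
\big[\sqrt{mn}/4,\ 4\chi\sqrt{mn}\,\big],
\end{equation}
and their ratio, the condition number of $\Ls$, is of order $\chi$.

Let $\Ss$ have a uniformly random support of size $s$ and independent random signs. Whether it is corrected does not depend on its magnitudes. Define $\rho^\star(k,N)$ as the largest fraction $s/(mn)$ for which some $(k,N)$-representable regulariser corrects $\Ss$ with probability at least $3/4$.

\begin{corollary}\label{cor:cond}
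Let $\Ls$ be given by \eqref{eq:model} and \eqref{eq:geo}, with $g\ge4\kappa$.
\begin{enumerate}
\item We have $\rho^\star(k,N)\le17\chi^{-\gamma}$, where $\gamma=\log(g/\kappa)/\log(g\kappa)$.
\item If $k\ge2$, $N\ge8mn^2$ and $\chi r^2\log m\le cn$, then $\rho^\star(k,N)\ge c/(\chi r^2)$.
\end{enumerate}
In particular, let $k\ge2$ and $N\ge8mn^2$. If $r\to\infty$ with $k+\log N=r^{o(1)}$, $r=\chi^{o(1)}$ and $\chi\le n^{1-\Omega(1)}$, then
\[
\rho^\star(k,N)=\chi^{-1+o(1)} .
\]
\end{corollary}

\begin{proof}
Put $q=\sqrt{\kappa g}$, let $J$ be the largest integer with $q^{J-1}\le\chi/2$, and set $\beta_j=q^{J-j}$. Every interval $[\beta,2\beta]$ with $1\le\beta\le\chi/2$ contains at least $g$ weights, so Assumption \ref{ass:graded} holds. Since $q^J>\chi/2$,
\[
(\kappa/g)^{J/2}=q^{-\gamma J}\le2\chi^{-\gamma}.
\]
If $s\ge1$ errors are corrected with probability at least $3/4$, then Theorem \ref{th:main} gives $s\le8\Delta\le16d\chi^{-\gamma}+s/17$. This proves the first part.

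For the second part, \eqref{eq:haar} and \eqref{eq:sv} show that, with high probability, Theorem \ref{th:socp} applies with $\mu=4$, $\sigma=\sqrt{mn}/4$ and $16\chi$ in place of $\chi$. It permits $\alpha=2^{-15}/(\chi r^2)$. Take $s=\lfloor\alpha mn/2\rfloor$. By the Chernoff bound for sampling without replacement, some row or column has more than a fraction $\alpha$ of its entries corrupted with probability at most $2me^{-\alpha n/6}$. For suitable constants the total failure probability is below $1/4$.

In the asymptotic regime, $\log\chi\le\ell=r^{o(1)}$. Hence $g=r/\log_2\chi=r^{1-o(1)}$ and $\kappa=r^{o(1)}$, so $\gamma\to1$. The hypotheses of both parts eventually hold, and $r^2=\chi^{o(1)}$.
\end{proof}

For example, take $m=n$, $\chi\approx\sqrt n$ and $r\approx\exp(\sqrt{\log n})$. The best second-order cone regulariser with $8n^3$ blocks, or with any larger polynomial number, corrects $n^{3/2+o(1)}$ entries. PCP corrects $cn^2$. The first part also applies to much larger blocks, since $g\ge\kappa^{1+\epsilon}$ implies $\gamma\ge\epsilon/(2+\epsilon)$.

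\section{Conclusion}

We asked how far the nuclear norm in PCP can be coarsened while the model stays convex and is fixed in advance. For polynomially many blocks and rank at least $C\log^4m$, the block order must reach the rank, up to logarithmic factors, if the model is to work for all spectra. Below that order it can fail on a single entry. For well-conditioned matrices, blocks of order two suffice for a small fraction of errors, and their loss of a factor $\chi$ is essentially unavoidable for blocks of order $r^{o(1)}$.

Two gaps remain. Corollary \ref{cor:cond} does not determine the dependence on $r$, and it does not determine the exponent of $\chi$ when $k$ is a fixed power of $r$. Our lower bounds also say nothing about constant rank, or about restriction operators that are learned from the data.

\end{document}
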